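# Contractive Graph Neural Networks Certify Exactly the Testable Properties: A Mean-Field Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Graph Neural Network (GNN) whose layers are contractive in the $\ell^1$ norm comes with a certificate against edge attacks. We determine what such networks can certify on dense graphs. Our main tool is a mean-field approximation whose error does not depend on the depth, the width, the activations or the channel norms. It implies that one bounded partition of the nodes approximates all contractive equivariant networks of a given tensor order at once. We deduce that a graph property can be certified against a constant fraction of all possible edge flips if and only if it is testable from a sample of constant size. In that case the optimal radius can be approached with three layers. We also obtain a guarantee against poisoning that holds for networks of any size. For community detection, we determine the best certified radius in the dense block model up to constants, and prove that the certifiable fraction of edges vanishes on a family of sparse graphs.

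## 1 Introduction

An attacker who inserts or deletes edges can change the predictions of a GNN. Eliasof, Murari, Sherry and Schönlieb [1] proposed a defense, CSGNN, in which the adjacency matrix evolves together with the node features. Its adjacency layers are permutation equivariant and are designed to be contractive in the entrywise $\ell^1$ norm. This norm counts edge flips, so a margin at the output of a contractive network is a certificate.

As those authors point out, contractivity alone is not the goal, since a network that ignores the graph is perfectly contractive. The question behind their design is which information about a graph can pass through contractive layers with a useful margin.

One might expect sufficient depth to remove any restriction, as it does for Euclidean networks without symmetry [5, 6]. We show that equivariant $\ell^1$-contractive networks behave differently. Each edge starts with one unit of influence. Whatever it passes on to the rest of the graph is subtracted from that unit. This bounds the total interaction in the network, however many layers there are.

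**Main contributions.**

1. We prove a depth-free regularity theorem for contractive networks (Theorems 4.2 and 4.3). It upgrades robustness in edit distance to robustness in cut distance, and gives a guarantee for training on a poisoned graph (Corollary 4.4).
2. We characterize the graph parameters that these networks approximate (Theorem 4.5) and the properties that they certify (Corollary 4.6).
3. We quantify the cost of contractivity for community detection on dense and sparse graphs (Theorems 5.1 and 5.2).

**Outline of the paper.** Section 2 reviews earlier work, and Section 3 fixes terminology. Section 4 defines the networks and states the general results. Section 5 treats community detection, and Section 6 discusses scope. All proofs are in the supplementary material.

## 2 Related Work

**Expressivity of contractive networks.** Networks with layerwise norm constraints approximate all scalar $1$-Lipschitz functions when the hidden norm is $\ell^\infty$ [4]. Vector-valued Euclidean analogues were proved recently [5, 6]. Contractive vector fields for $\ell^1$ and $\ell^\infty$ are studied in [7]. Our question concerns the additional constraint of permutation equivariance. For GNNs, [13] gives sufficient conditions, in terms of margins, for distinctions between graphs to survive noise.

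**GNNs and graph limits.** Equivariant tensor networks were introduced in [2] and compared with the Weisfeiler–Leman tests in [3]. Message passing networks are continuous in graphon metrics [8, 9], with bounds that depend on the number of layers. For tensor networks, convergence and transferability are studied in [10, 11], where pointwise nonlinearities obstruct continuity in the cut norm. Architectures designed to be cut-continuous appear in [12]. To our knowledge, no earlier result gives one modulus of continuity for all depths and widths, or identifies the properties that layerwise contraction can certify.

**Property testing.** We use the dense model of [14]. Its relations to regularity, distance estimation and the cut metric are established in [15, 16, 17]. In particular, the equivalence of (b) and (c) in Theorem 4.5 is essentially from [17]. Tower lower bounds for regularity go back to Gowers [21], and [22] proves one for a version that only controls degrees. Our sparse lower bound adapts the locally consistent distributions used for Sherali–Adams integrality gaps [23].

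## 3 Preliminaries

**Notations.** Graphs are simple, have node set $[n]$, and are identified with their adjacency matrices $A$. Node $i$ may carry a feature $F_i$ in a normed space. Features stay fixed during an attack.

**Measuring graph attacks.** We write $\operatorname{edit}(A,A')$ for the number of pairs on which two graphs differ. The *cut norm* of a matrix is
$$\|M\|_\square=\max_{S,T}\Big|\sum_{i\in S,\,j\in T}M_{ij}\Big|.$$
It can be much smaller than the edit distance. Two independent samples of $G(n,\frac12)$ differ in about $n^2/4$ pairs, but their difference has cut norm $O(n^{3/2})$.

A *parameter* $f$ is a real isomorphism-invariant function of graphs without features. It is *stable* if one flip changes it by at most $1/\binom n2$. If $f$ is stable and $|f(A)|\ge r$, then its sign survives every attack with fewer than $r\binom n2$ flips. We call $r$ the *certified radius*.

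**Definition 3.1 (Testable property).** A graph is *$\varepsilon$-far* from an isomorphism-closed property $\mathcal P$ if at least $\varepsilon\binom n2$ flips are needed to reach $\mathcal P$. The property is *testable* if, for every $\varepsilon>0$, some randomized procedure distinguishes members from $\varepsilon$-far graphs with probability at least $2/3$, reading a number of entries of $A$ that depends only on $\varepsilon$. The procedure may depend on $n$.

An *$s$-sample* of a graph is the subgraph induced by $s$ uniformly random distinct nodes.

## 4 Method

### 4.1 Contractive Equivariant Networks

Fix $k\ge2$. A *state* $X$ assigns a vector $X_u\in Z_{|u|}$ to every tuple $u$ of at most $k$ distinct nodes, including the empty tuple. The channel spaces $Z_0,\dots,Z_k$ are arbitrary finite-dimensional normed spaces, and
$$\|X\|=\sum_u\|X_u\|.$$
Tensors with repeated indices, such as matrices with a diagonal, become states after splitting their entries by equality pattern.

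**Definition 4.1 (Contractive network).** A *contractive network of order $k$* is a finite composition of $1$-Lipschitz maps between state spaces, each of one of two kinds:

- *pointwise layers* $X_u\mapsto\varphi_{|u|}(X_u)$;
- *equivariant linear layers* $X_u\mapsto\sum_wT_{uw}X_w$, where $T_{\pi u,\pi w}=T_{uw}$ for every node permutation $\pi$.

The input has $X_{(i,j)}=A_{ij}/2$, $X_{(i)}=F_i$, and all other entries zero. We write $X(A)$ for the final state. If its entry at the empty tuple is real, the *score* is $X_\emptyset(A)/\binom n2$.

Depth, channel spaces and layers are unrestricted and may depend on $n$. By construction $\|X(A)-X(A')\|\le\operatorname{edit}(A,A')$, so scores are stable.

**Relation to CSGNN.** The adjacency update of [1] is $A\mapsto A+h\sigma(M(A))$. Here $M$ is equivariant and linear, with coefficients that we call $\theta_1,\dots,\theta_9$. The map $M-\theta_1I$ has $\ell^1$ operator norm at most $\bar\theta=\sum_{i\ge2}|\theta_i|$. Theorem 4.3 of [1] asserts contractivity when
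$$\sigma'\in[0,1],\qquad\theta_1=\alpha-\bar\theta,\qquad\alpha\le0,\qquad0\le h\le2/(2\bar\theta-\alpha).$$

This statement needs a correction. The hypotheses allow $M(A)=\operatorname{mean}(A)\mathbf 1\mathbf 1^\top-A$, $h=1$ and $\sigma=\mathrm{ReLU}$. That update fixes $0$ and sends a one-edge matrix, of norm $2$, to a matrix of norm $4-4/n^2$.

The same hypotheses do make $A\mapsto A+hM(\sigma(A))$ contractive. The pointwise map $a\mapsto(a+h\theta_1\sigma(a),\,h\bar\theta\sigma(a))$ is $1$-Lipschitz, and it is followed by the linear contraction $(P,Q)\mapsto P+(M-\theta_1I)Q/\bar\theta$. The original update also fits Definition 4.1 whenever $\sup|1+h\theta_1\sigma'|+h\bar\theta\le1$.

The definition also covers coupled diffusions
$$F_i\mapsto F_i+\frac h{n-1}\sum_jA_{ij}^2(F_j-F_i),$$
with bounded scalar features, symmetric $A$, $|A_{ij}|\le1$ and $h\le1$. To see this, send $F_i/(n-1)$ to each pair $(i,j)$. Pass the fraction $hA_{ij}^2$ to $j$, clipping both factors to their ranges, and return the rest to $i$. The dependence on $A_{ij}$ is paid for by lowering the weight of the adjacency channel. Thus the coupling constants add up over the layers, as in [1], and a rescaling makes the network contractive.

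### 4.2 Depth-Free Mean-Field Dynamics

Let $V_1,\dots,V_q$ be a partition of the nodes, with $F$ constant on each class. Let $W$ be a symmetric matrix with zero diagonal whose other entries depend only on the classes of their indices. The *type* $\operatorname{tp}_A(u)$ records the classes of the entries of $u$ and the edges among them. A *table* is a function from types to channel vectors. The number of types is bounded in terms of $k$ and $q$.

Put $\bar A=A-W$, and define
$$\Delta_{ab}=\max_{S\subseteq[n],\ |S|\le k-2}\ \sum_{i\in V_a}\Big|\sum_{j\in V_b}\bar A_{ij}\prod_{z\in S}\bar A_{zj}\Big|,\qquad\operatorname{irr}_k(A,W)=\sum_{a,b}\Delta_{ab}.$$

**Theorem 4.2 (Mean-field errors do not grow with depth).** *Suppose that the off-diagonal entries of $W$ lie in $[\eta,1-\eta]$, with $\eta>0$. For every contractive network of order $k$ there is a table $\xi$ such that, for every graph $A$,*
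$$\sum_u\big\|X_u(A)-\xi(\operatorname{tp}_A(u))\big\|\le4k^2\Big(1+\frac1\eta\Big)^{\binom k2-1}\big(\operatorname{irr}_k(A,W)+2kqn\big).\tag{1}$$

For $k=2$, the order of CSGNN, the constant does not involve $\eta$, and $\operatorname{irr}_2$ only measures deviations of degrees into classes. The bound is then informative on sparse graphs too. In a block model with boundedly many classes and expected degrees of order $d\ge1$, its expectation is $O(n\sqrt d)$, compared with $\Theta(nd)$ edges.

For arbitrary graphs, Szemerédi's lemma supplies the partition.

**Theorem 4.3 (One partition serves all networks).** *For all $k$, $m$ and $\varepsilon>0$ there are $Q$ and $\delta>0$ with the following property. Let $A$ be any graph whose features take at most $m$ values. Its nodes have a partition into at most $Q$ classes such that every contractive network of order $k$ has a table $\zeta$ with*
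$$\sum_u\big\|X_u(A')-\zeta(\operatorname{tp}_{A'}(u))\big\|\le\varepsilon n^2\quad\text{whenever }\|A'-A\|_\square\le\delta n^2 .$$

Up to this error, a learned contractive adjacency dynamics can only reweight each pair according to its two classes and to whether it is an edge.

Types of nodes and of the empty tuple do not depend on $A'$. Node and graph outputs therefore change by at most $2\varepsilon n^2$ in total under any attack of cut norm at most $\delta n^2$, even one that flips half of all pairs.

The uniformity over networks matters for poisoning, the threat model of [1], because there the attack influences the weights. Let $Y_i(A)=X_{(i)}(A)/n$. Let the labels $y_i$ lie in a fixed finite set, and let the loss $\ell(Y,y)\in[0,1]$ be $\kappa$-Lipschitz in $Y$. Each node enters the training set $\mathcal T$ independently with probability $\rho>0$.

**Corollary 4.4 (Training on a poisoned graph).** *Fix $k,m,\kappa,\rho$. For every $A$ as in Theorem 4.3, with probability $1-o(1)$, all contractive networks of order $k$ and all attacked graphs $A_*$ satisfy*
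$$\Big|\frac1{\rho n}\sum_{i\in\mathcal T}\ell(Y_i(A_*),y_i)-\frac1n\sum_{i}\ell(Y_i(A),y_i)\Big|\le\frac{\kappa\operatorname{edit}(A,A_*)}{\rho n^2}+o(1).$$
*Both $o(1)$ terms are uniform in the graph and the labels as $n\to\infty$.*

Hence minimizing the poisoned training loss over any family of these networks is optimal for the clean loss, up to twice the right-hand side. The attacker may know $\mathcal T$ and the labels.

### 4.3 Certification and Testing

From now on, graphs have no features.

**Theorem 4.5 (What contractive networks compute).** *For a stable parameter $f$, the following are equivalent.*

*(a) For every $\varepsilon>0$ there is $k$ such that, for all large $n$, some contractive network of order $k$ has score within $\varepsilon$ of $f$ on all $n$-node graphs.*

*(b) For every $\varepsilon>0$ there is $s$ such that, for all large $n$, $f$ can be estimated within $\varepsilon$, with probability at least $2/3$, from $n$ and an $s$-sample.*

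*(c) For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$, $\|A-A'\|_\square\le\delta n^2$ implies $|f(A)-f(A')|\le\varepsilon$.*

*When these conditions hold, three layers suffice in (a).*

Call $\mathcal P$ *certifiable* if, for every $\varepsilon>0$, there are $k$ and $r>0$ with the following property. For all large $n$, some contractive network of order $k$ has score at least $r$ on $\mathcal P$ and at most $-r$ on all $\varepsilon$-far graphs.

**Corollary 4.6 (Certifiable equals testable).** *A graph property is certifiable if and only if it is testable. In that case every radius $r<\varepsilon/2$ can be achieved.*

No classifier can asymptotically exceed $\varepsilon/2$ when both classes are nonempty. Contractive networks thus reach the optimal radius for every hereditary property [19] and for the partition properties of [14], such as having a small bisection.

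For a negative example, consider the property that the nodes can be paired into twins with equal neighborhoods. Doubling every node of $G(n/2,\frac12)$ gives a member, while $G(n,\frac12)$ is $\Omega(1)$-far. With high probability the two graphs are within $O(n^{3/2})$ in cut norm. So no contractive network of bounded order separates them with a constant radius, although an unconstrained network of order three detects twins by comparing rows.

The sample size obtained from the regularity lemma is enormous. This cannot be avoided, even at order two.

**Proposition 4.7 (No elementary bound on the sample size).** *There is an absolute constant $C$ such that the following holds. For every large $t$ and infinitely many $n$, there is a contractive network of order two for which estimating the score within $t^{-Ct}$ needs a sample at least as large as a tower of twos of height $t-C$.*

## 5 Community Detection

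We now measure what a fixed order costs on a standard task.

### 5.1 Dense Block Models

Let $n$ be even and let $y\in\{\pm1\}^n$ be balanced. In the block model with signal $\lambda$, pairs $ij$ are edges independently with probability $(1+\lambda y_iy_j)/2$. The task is to distinguish this model from $G(n,\frac12)$.

**Theorem 5.1 (Contraction squares the signal).** *Fix $k\ge3$. There is $C_k$ such that the following holds for large $n$ and $C_k(\log n/n)^{1/4}\le\lambda\le1$. There are isomorphism-closed sets $\mathcal P$ and $\mathcal N$, containing the block model and $G(n,\frac12)$ respectively with probability $1-o(1)$, such that:*

*(i) $\mathcal P$ and $\mathcal N$ are at least $\lambda n^2/5$ flips apart;*

*(ii) every contractive network of order $k$ has a score $f$ with $|f(A)-f(A')|\le C_k\lambda^2$ for all $A\in\mathcal P$ and $A'\in\mathcal N$;*

*(iii) a contractive network of order three separates $\mathcal P$ from $\mathcal N$ with certified radius $\lambda^2/16$.*

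The task admits a robust radius of order $\lambda$, but the best contractive certificate is $\Theta_k(\lambda^2)$. The loss reaches a factor of order $(n/\log n)^{1/4}$, at any depth and width.

### 5.2 Sparse Graphs

A signing $b$ of the edges of a graph $\Gamma$ defines a *2-lift*. Its nodes are the pairs $(i,s)$ with $s=\pm1$, and each edge $ij$ of $\Gamma$ joins $(i,s)$ to $(j,sb_{ij})$.

**Theorem 5.2 (Lifts of high girth have nearly equal outputs).** *Let $G$ and $H$ be 2-lifts of a graph of girth $g$, each with $M$ edges. Every contractive network of order $k$ satisfies*
$$\|X_\emptyset(G)-X_\emptyset(H)\|\le8k^2M/g .$$

Take for $\Gamma$ a $6$-regular Ramanujan graph of logarithmic girth [24]. Let $G$ consist of two disjoint copies of $\Gamma$. By [25], some 2-lift $H$ has second eigenvalue at most $2\sqrt5$. Every bisection of $H$ cuts at least $(6-2\sqrt5)n/4>M/8$ edges, so $G$ and $H$ are more than $M/8$ flips apart under every relabelling.

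Nevertheless, a contractive network that separates them certifies only $O(k^2M/\log n)$ flips on at least one of them. At fixed order, even two disconnected communities cannot be distinguished from an expander with a certificate for a constant fraction of the edges.

## 6 Summary and Discussion

We have identified the reach of equivariant $\ell^1$-contractive networks on dense graphs. They certify the testable properties, do so with asymptotically optimal radius, and certify no others. At fixed order, depth and width cannot take a network beyond what a bounded sample reveals.

The results concern networks that decompose into the contractive layers of Definition 4.1. They do not cover certificates that hold only in the Frobenius norm, or only for a composite block as a whole. For bounded degree we have proved a lower bound, but no characterization. Theorem 5.2 agrees with the known hardness of testing expansion [26]. Whether certifiability and testability coincide in that model remains open.

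# Supplementary Material

## A Proof of the Mean-Field Bound

We prove Theorem 4.2 by comparing the network with an averaged trajectory. Contractivity bounds the final error by the sum of the one-step errors, as in the usual analysis of numerical integrators. The work is to bound this sum independently of the number of steps.

**The averaged trajectory.** Let $B$ be the random graph with independent edges of probabilities $W$. Write $\mathrm p(u)$ for the set of unordered pairs of entries of $u$. Let $\mathbb E_u$ integrate out the coordinates $B_e$ with $e\notin\mathrm p(u)$. Denote the layers by $\Psi_1,\dots,\Psi_L$. Let $\xi^0(B)$ be the input state, and set
$$\xi^l_u=\mathbb E_u\big[\Psi_l(\xi^{l-1})_u\big].$$

Each $\xi^l_u$ is a function of the edges in $\mathrm p(u)$. The construction commutes with the group $\mathfrak S$ of permutations that preserve every class. Hence $\xi^l_u(A)$ depends only on $\operatorname{tp}_A(u)$. Our table is $\xi^L$.

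Put $R^l=\Psi_l(\xi^{l-1}(A))-\xi^l(A)$. Since every layer is $1$-Lipschitz,
$$\|X(A)-\xi^L(A)\|\le\sum_l\|R^l\|.\tag{2}$$
For a pointwise layer, $R^l=0$.

**Each pair has one unit of influence.** For a pair $e$, let $\partial_eg$ be the difference between the values of $g$ at $B_e=1$ and at $B_e=0$. Define
$$I^l_e=\sum_u\mathbb E\|\partial_e\xi^l_u\|.$$
Then $I^0_e=1$, and pointwise layers do not increase $I_e$.

If layer $l$ is linear with blocks $T_{uw}$, define the influence that leaves $e$ by
$$\Lambda^l_e=\sum_{u:\,e\notin\mathrm p(u)}\ \sum_w\mathbb E\|T_{uw}\partial_e\xi^{l-1}_w\|.$$
When $e\notin\mathrm p(u)$, we have $\partial_e\xi^l_u=0$. When $e\in\mathrm p(u)$, the operators $\partial_e$ and $\mathbb E_u$ commute, so Jensen's inequality gives
$$\mathbb E\|\partial_e\xi^l_u\|\le\sum_w\mathbb E\|T_{uw}\partial_e\xi^{l-1}_w\|.$$
Contractivity, applied to a state supported at $w$, gives $\sum_u\|T_{uw}v\|\le\|v\|$. Thus $I^l_e+\Lambda^l_e\le I^{l-1}_e$. Summing over the linear layers,
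$$\sum_l\Lambda^l_e\le1\qquad\text{for every pair }e.\tag{3}$$

**Expanding a one-step error.** Fix a linear layer $l$. For a set $D$ of pairs, write $\bar A^D=\prod_{e\in D}\bar A_e$ and $\partial_D=\prod_{e\in D}\partial_e$. Multilinear expansion around $W$ gives
$$\xi^{l-1}_w(A)=\sum_{D\subseteq\mathrm p(w)}c_{w,D}\,\bar A^D,\qquad c_{w,D}=\mathbb E\,\partial_D\xi^{l-1}_w .$$
The operator $\mathbb E_u$ keeps exactly the terms with $D\subseteq\mathrm p(u)$. Therefore
$$R^l_u=\sum_w\ \sum_{D\subseteq\mathrm p(w),\ D\not\subseteq\mathrm p(u)}T_{uw}c_{w,D}\,\bar A^D.\tag{4}$$

Both values of every $B_e$ have probability at least $\eta$, so $\mathbb E\|\partial_eg\|\le\eta^{-1}\mathbb E\|g\|$ for every $g$. For any $e\in D$, it follows that
$$\|T_{uw}c_{w,D}\|\le\eta^{-(|D|-1)}\,\mathbb E\|T_{uw}\partial_e\xi^{l-1}_w\|.\tag{5}$$

For each triple $(u,w,D)$ in (4), let $j$ be the first entry of $w$ that lies outside $u$ and belongs to a pair of $D$. Let $i$ be the first entry of $w$ with $ij\in D$. Call $(i,j)$ the *marked pair*. This rule commutes with node permutations.

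**Cancellation within an orbit.** Split the triples into orbits under $\mathfrak S$. On an orbit $\mathcal O$, the vector $T_{uw}c_{w,D}$ has a constant value $c_{\mathcal O}$, and the marked pair lies in a fixed block $V_a\times V_b$.

An element of $\mathcal O$ is specified by $i$, $j$ and the list $z$ of the remaining nodes of $u$ and $w$, in order of first appearance. This list has at most $2k-2$ entries. Every choice of distinct nodes from the prescribed classes occurs exactly once.

The tuple $u$ does not involve $j$. So the contribution of $\mathcal O$ to $\sum_u\|R^l_u\|$ is at most
$$\|c_{\mathcal O}\|\sum_z\sum_i\Big|\sum_j\bar A^D\Big|.$$
The factors of $\bar A^D$ that do not involve $j$ have modulus at most one. The others form $\bar A_{ij}\prod_{v\in S}\bar A_{vj}$, where $S$ is determined by $z$ and $|S|\le k-2$. Extending the inner sum to all of $V_b$ changes it by at most $2k$. Each $z$ therefore contributes at most $\|c_{\mathcal O}\|(\Delta_{ab}+2k|V_a|)$.

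Each list $z$ that occurs extends to at least $|V_a||V_b|/(2k)^2$ marked pairs. Indeed, at most $2k-1$ nodes are excluded when choosing either $i$ or $j$, and $N-r\ge N/(r+1)$ for integers $N>r\ge0$. Hence there are at most $4k^2|\mathcal O|/(|V_a||V_b|)$ such lists. We obtain
$$\|R^l\|\le4k^2\sum_{a,b}\frac{\Delta_{ab}+2k|V_a|}{|V_a||V_b|}\sum_{\mathcal O\text{ marked in }V_a\times V_b}|\mathcal O|\,\|c_{\mathcal O}\|.\tag{6}$$

**Summing over layers.** The last sum in (6) is the sum of $\|T_{uw}c_{w,D}\|$ over all triples marked in $V_a\times V_b$. Apply (5) with $e$ the marked pair, which does not belong to $\mathrm p(u)$. Since
$$\sum_{D:\ e\in D\subseteq\mathrm p(w)}\eta^{-(|D|-1)}\le K:=(1+1/\eta)^{\binom k2-1},$$
that sum is at most $K\sum_{i\in V_a,\,j\in V_b,\,i\ne j}\Lambda^l_{ij}$. By (3), its total over all layers is at most $K|V_a||V_b|$. Substituting in (6) and (2) proves (1). ∎

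## B Proofs of Uniform Regularity and of the Poisoning Bound

We use Szemerédi's lemma [18, 20] in the following form. For all $\gamma>0$ and $m$ there is $Q$ such that every partition of a graph $A$ into at most $m$ classes has a refinement into at most $Q$ classes with
$$\sum_{a,b}\big\|(A-W^0)[V_a,V_b]\big\|_\square\le\gamma n^2 .$$
Here $W^0$ replaces every block of $A$ by its average.

**Proof of Theorem 4.3.** Assume $\varepsilon\le1/2$. Put $\eta=\varepsilon$, and let $C$ be the constant in front of the last factor of (1). Apply the lemma to the partition by features, with $\gamma=\varepsilon/(32C)$, and put $\delta=\gamma/Q^2$. Off the diagonal, set $W=\eta+(1-2\eta)W^0$. None of these choices depends on the network.

Given a network, let $\xi$ be its table from Theorem 4.2. Given $A'$, let $\tilde A$ be obtained by flipping every pair independently with probability $\eta$. The vector $\mathbb E\,\xi(\operatorname{tp}_{\tilde A}(u))$ depends only on $\operatorname{tp}_{A'}(u)$, and this defines the table $\zeta$.

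Off the diagonal,
$$\tilde A-W=(1-2\eta)(A-W^0)+(1-2\eta)(A'-A)+(\tilde A-\mathbb E\tilde A).$$
Hoeffding's lemma, applied to the $4^n$ rectangles, gives $\mathbb E\|\tilde A-\mathbb E\tilde A\|_\square\le2n^{3/2}$. Also, $\sum_i|\sum_jM_{ij}h_j|\le4\|M\|_\square$ whenever all $|h_j|\le1$. Allowing $n$ for the diagonal of $W^0$, we get
$$\mathbb E\operatorname{irr}_k(\tilde A,W)\le4\big(2\gamma n^2+n+2Q^2n^{3/2}\big).$$

By convexity, contractivity and (1),
$$\begin{aligned}\sum_u\|X_u(A')-\zeta(\operatorname{tp}_{A'}(u))\|&\le\mathbb E\operatorname{edit}(A',\tilde A)+C\big(\mathbb E\operatorname{irr}_k(\tilde A,W)+2kQn\big)\\&\le\tfrac34\varepsilon n^2+O_{k,m,\varepsilon}(n^{3/2}).\end{aligned}$$
This proves the theorem for $n\ge n_0(k,m,\varepsilon)$.

For smaller $n$, use singleton classes, enlarge $Q$ to at least $n_0$, and decrease $\delta$ below $n_0^{-2}$. Then $A'=A$, and the table can list the outputs exactly. ∎

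**Proof of Corollary 4.4.** Replacing $A_*$ by $A$ changes the training loss by at most $\kappa\operatorname{edit}(A,A_*)/(\rho n^2)$.

Fix $\varepsilon$ and take the partition of $A$ from Theorem 4.3, which does not depend on $\mathcal T$. Replacing the node outputs by their table values changes the two losses by at most $\kappa\varepsilon(1+1/\rho)$ in total. The loss at a node then depends only on its class and its label.

There are boundedly many such cells. By Hoeffding's inequality, with probability $1-o(1)$, each cell $P$ contains $\rho|P|+O(n^{2/3})$ training nodes. On this event the two losses differ by $o(1)$ for every table. Since $\varepsilon$ was arbitrary, the claim follows. ∎

## C Proof of the Characterization

For an $s$-node graph $H$, let $H^{\uparrow n}$ be its random blow-up. It is obtained by mapping $n$ nodes independently and uniformly to the nodes of $H$, and joining two nodes when their images are adjacent. We use two standard facts from [17] and [18, Chapters 9–10].

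- **Counting.** For fixed $s$, the laws of the $s$-samples of $A$ and $A'$ have total variation distance below $1/3$ once $\|A-A'\|_\square/n^2$ is small enough and $n$ is large enough.
- **Sampling.** For every $\delta>0$ and all large enough $s\le n$, the following holds. If $H$ is an $s$-sample of any $n$-node graph $A$, then with probability at least $1-\delta$ some relabelling of $H^{\uparrow n}$ is within $\delta n^2$ of $A$ in cut norm.

The second fact combines the sampling lemmas for graphs and graphons with the comparison between fractional and integral overlays.

**Proof of Theorem 4.5.** Condition (a) implies (c) by Theorem 4.3, applied to the empty tuple.

Suppose that (b) holds. If the sample laws of $A$ and $A'$ have distance below $1/3$, then some output of the estimator is within $\varepsilon$ of both $f(A)$ and $f(A')$. The counting fact thus gives (c).

Now assume (c), and define $\phi(H)=\mathbb E f(H^{\uparrow n})$ on $s$-node graphs. A stable parameter varies by at most one on $n$-node graphs. So (c) and the sampling fact give, for a suitable $s$ and all large $n$,
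$$\mathbb E\,|f(A)-\phi(H)|\le\varepsilon/3\quad\text{for every }A,\tag{7}$$
where $H$ is an $s$-sample of $A$. Markov's inequality yields (b).

It remains to realize $\mathbb E\,\phi(H)$ as a score. Flipping one pair of $H$ flips an expected fraction $2/s^2$ of the pairs of $H^{\uparrow n}$. Hence $\binom s2\phi$ is $1$-Lipschitz for the $\ell^1$ distance on $\{0,1\}^{\binom s2}$. Extend it to a $1$-Lipschitz function $\Phi$ on $\mathbb R^{\binom s2}$.

Let $N$ be the number of $s$-tuples of distinct nodes, and put $\tau=\binom n2/\big(\binom s2N\big)$. Use three layers:

1. Send $\tau(A_{u_au_b})_{a<b}$ to each $s$-tuple $u$. Each ordered pair is used with total weight $1/2$, so this linear layer has norm one.
2. Apply $v\mapsto\tau\Phi(v/\tau)$ pointwise.
3. Sum over all $s$-tuples.

This contractive network has score $\mathbb E\,\phi(H)$, and (7) gives (a). ∎

**Proof of Corollary 4.6.** Suppose that $\mathcal P$ is certifiable, and fix $\varepsilon$. The scores of the certifying networks form a stable parameter satisfying (a). By (b), we can estimate it within $r/2$, and its sign gives a test. Small graphs are read in full.

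Conversely, let $\mathcal P$ be testable. Let $d(A)$ be the edit distance to $\mathcal P$ divided by $\binom n2$, with $d=1$ if $\mathcal P$ has no $n$-node member. This parameter is stable.

Fischer and Newman [16] proved that $d$ can be estimated within any fixed additive error from boundedly many queries. After a random relabelling, these queries reveal no more than a bounded sample, so $d$ satisfies (b). Approximating $\varepsilon/2-d$ within $\varepsilon/2-r$ by (a) gives the required networks. ∎

## D Proof of the Tower Lower Bound

We prove Proposition 4.7. We repeatedly use that a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{0,1\}^m$.

**The graphs.** Take sets $V_0,\dots,V_t$ of $b$ nodes each, and put $N=(t+1)b$. Add a set $V_{-1}$ of $199N$ nodes, so that $n=200N$. Edges only join consecutive sets. For $j\ge0$, the set $V_j$ is divided evenly among a set $T_j$ of names. We take $b$ to be any large common multiple of the numbers of names.

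Let $T_0=\{1,\dots,64\}$. A node of $V_0$ named $\tau$ is joined to the first $3\tau N$ nodes of $V_{-1}$. Names in $T_{j+1}$ are subsets of $T_j$, and a node named $S$ is joined to the nodes of $V_j$ whose names lie in $S$. For any node $v$, let $N_j(v)\subseteq T_j$ be the set of names of its neighbors in $V_j$.

For $j\le t-2$, choose $T_{j+1}$ greedily. Require its members to have Hamming distance at least $|T_j|/4$ from each other, from $\emptyset$, and from all $N_j(v)$ with $v\in V_{j-1}$. This gives
$$|T_{j+1}|\ge e^{|T_j|/8}-|T_j|-1 .$$
Thus $m=|T_{t-1}|$ is at least a tower of height $t-O(1)$.

By the Gilbert–Varshamov bound for the dual code, there is a linear code $C_+\subseteq\mathbb F_2^m$ of dimension at most $m/10$ whose projection onto any set of at most $cm$ coordinates is surjective. Here $c>0$ is absolute. Since $2^{m/10}e^{-m/8}<1$, some coset $C_-$ has distance at least $m/4$ from $C_+$. Let $G_\pm$ be the graph with $T_t=C_\pm$.

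A sample of $s\le cm$ nodes sees at most $cm$ coordinates of each name in $T_t$. These coordinates are uniform in both graphs. The two sample laws therefore agree when nodes are drawn with replacement, and differ by $O(s^2/n)$ without replacement.

**The network.** Split each input entry $A_{vw}/2$ into $t+1$ copies $a_{vw}=A_{vw}/(2t+2)$, each of which will be used once. Node states are written as $(n-1)x_v$, and all channel norms are $\ell^1$. Put $r_j=(1600(t+1))^{-(j+1)}$.

For $j\le t-1$ we maintain the following invariant. Nodes of $V_j$ named $\tau$ have a common value $x^j_v=p_\tau$. The points $p_\tau$ are $2r_j$-separated, and every other node has a value at distance at least $r_j$ from all of them.

The value $x^0_v=\frac1{n-1}\sum_wa_{vw}$ satisfies the invariant. Indeed, a node of $V_0$ named $\tau$ has degree in $[3\tau N,(3\tau+1)N]$, and all nodes outside $V_0$ have degree at most $N$. Next set
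$$x^{j+1}_v=\frac1{n-1}\sum_{w\ne v}\Big(\min\big\{(a_{vw})_+,\ (r_j-\|x^j_w-p_\tau\|)_+\big\}\Big)_{\tau\in T_j}.$$
The summand is $1$-Lipschitz in $(a_{vw},x^j_w)$ because the centers are $2r_j$-separated. So this update is a contractive broadcast, followed by a pointwise layer and a sum. It yields
$$x^{j+1}_v=\frac{r_jb}{(n-1)|T_j|}\,\mathbf 1_{N_j(v)} .$$
Sets at distance at least $|T_j|/4$ give values at distance at least $r_jb/(4n)=2r_{j+1}$. This preserves the invariant.

Finally, let $P$ be the set of values $x^t$ that correspond to $C_+$, and output
$$(n-1)\sum_v\big(r_t-\operatorname{dist}(x^t_v,P)\big)_+ .$$
Nodes outside $V_t$ contribute equally in the two graphs. Each node of $V_t$ contributes $(n-1)r_t$ in $G_+$ and zero in $G_-$. The scores differ by $2br_t/n=t^{-O(t)}$. For large $n$, a sample of at most $cm$ nodes therefore cannot estimate the score within a third of this gap. ∎

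## E Proof for Dense Block Models

We prove Theorem 5.1. Put $a_{ij}=2A_{ij}-1$ for $i\ne j$, and $a_{ii}=0$. For $1\le|S|\le k-1$, let
$$m_S=\sum_{j\notin S}\prod_{i\in S}a_{ij}.$$
This is a sum of independent signs. In $G(n,\frac12)$ its mean is zero. In the block model its mean has modulus at most $1$ for $|S|=1$, exactly $\lambda^2(n-2)$ for $|S|=2$, and at most $\lambda^2n$ otherwise.

For large $C_k$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, all $m_S$ are within $\lambda^2(n-2)/4$ of their means. The same tools show that $\max_{x\in\{\pm1\}^n}x^\top ax$ is $O(n^{3/2})$ in $G(n,\frac12)$ and at least $0.9\lambda n^2$ in the block model. Let $\mathcal N$ and $\mathcal P$ be the isomorphism closures of these events.

(i) One flip changes $\max_xx^\top ax$ by at most $4$, and $n^{3/2}=o(\lambda n^2)$. This gives the distance bound.

(ii) Apply Theorem 4.2 with one class, $W_{ij}=1/2$ and $\eta=1/2$. On both sets $|m_S|\le2\lambda^2n$. In the definition of $\Delta_{11}$, an index $i\notin S$ contributes at most $|m_{S\cup\{i\}}|/2$, and an index $i\in S$ contributes at most $n$. Hence
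$$\operatorname{irr}_k(A,W)\le\lambda^2n^2+kn .$$
All outputs on $\mathcal P\cup\mathcal N$ are thus within $O_k(\lambda^2n^2)$ of the same table entry.

(iii) Send $(A_{iz},A_{jz})/(4(n-2))$ to each triple $(i,j,z)$. This linear layer has norm one. Apply $(v,w)\mapsto|v-w|-1/(8(n-2))$ pointwise, sum over $z$, take absolute values, and sum over $(i,j)$. The score is
$$\frac14\operatorname*{avg}_{i\ne j}\frac{|m_{\{i,j\}}|}{n-2}.$$
It is at least $3\lambda^2/16$ on $\mathcal P$ and at most $\lambda^2/16$ on $\mathcal N$. Subtracting $\lambda^2/8$ completes the proof. ∎

## F Proof for Sparse Graphs

We prove Theorem 5.2. Let $G$ and $H$ have signings $b$ and $b'$, and put $y_{ij}=b_{ij}b'_{ij}$. For $x\in\{\pm1\}^{V(\Gamma)}$, let $H^x$ be $H$ relabelled by $(i,s)\mapsto(i,x_is)$. Then
$$\operatorname{edit}(G,H^x)=2\sum_{ij\in E(\Gamma)}(1-y_{ij}x_ix_j).\tag{8}$$

Put $K=2k$ and $\psi(t)=(1-Kt/g)_+^{2K}$. Define a signed measure by
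$$\nu(x)=2^{-|V(\Gamma)|}\sum_{J\subseteq E(\Gamma)}\psi(|J|)\,\chi_J(x),\qquad\chi_J(x)=\prod_{ij\in J}y_{ij}x_ix_j .$$
Let $\partial J$ be the set of nodes of odd degree in $J$. A nonempty edge set with $\partial J=\emptyset$ has at least $g$ edges. It follows that $\nu$ has total mass one, and that for every edge $ij$,
$$\sum_x\nu(x)\,y_{ij}x_ix_j=\psi(1)\ge1-2K^2/g.\tag{9}$$

**Marginals on at most $K$ nodes are nonnegative.** Let $1\le|S|\le K$. The marginal of $\nu$ on $S$ is
$$2^{-|S|}\sum_{\partial J\subseteq S}\psi(|J|)\chi_J .$$
Call $J$ *short* if $\partial J\subseteq S$ and $|J|<g/K$. Only short sets contribute.

Choose short sets $J_1,\dots,J_r$ whose boundaries form a basis, over $\mathbb F_2$, of the span of all short boundaries. Boundaries have even size, so $r\le K-1$. Any short $J$ differs from a sum of the $J_i$ by a set with empty boundary and fewer than $g$ edges, which must be empty. Hence all short sets lie in $\Phi=\bigcup_iJ_i$.

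The set $\Phi$ has fewer than $g$ edges, so it is a forest, and its leaves lie in $S$. Cut it at $S$ and at its branching nodes. This gives $p\le2K$ paths, of lengths $\ell_1,\dots,\ell_p$. Every $J\subseteq\Phi$ with $\partial J\subseteq S$ is a union of these paths.

Let $\epsilon_a=\pm1$ be the value of $\chi$ on path $a$, and let $\mathsf T_\ell$ denote translation of the argument by $\ell$. The marginal is $2^{-|S|}$ times the average, over the signs at the branching nodes outside $S$, of
$$\sum_{I\subseteq[p]}\psi\Big(\sum_{a\in I}\ell_a\Big)\prod_{a\in I}\epsilon_a=\Big[\prod_{a=1}^p(1+\epsilon_a\mathsf T_{\ell_a})\,\psi\Big](0).$$
We have $(-1)^j\psi^{(j)}\ge0$ for $j\le2K$, almost everywhere in the last case. So applying all the factors $1-\mathsf T_\ell$ gives a nonnegative function. The factors $1+\mathsf T_\ell$ preserve nonnegativity. This proves the claim.

**Comparison of the two trajectories.** Let $X^l$ denote the state after layer $l$, and put
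$$d^l_u(x)=X^l_u(G)-X^l_u(H^x),\qquad D_l=\sum_u\sum_x\nu(x)\|d^l_u(x)\|.$$
By equivariance, $d^l_u(x)$ depends only on the signs at the at most $k$ nodes of $\Gamma$ below $u$. Each term of the sum over $u$ is thus an expectation under a probability measure. In particular, pointwise layers do not increase $D_l$.

For a linear layer, $d^l_u(x)=\sum_wT_{uw}d^{l-1}_w(x)$. Multiply by $\nu(x)$ and sum over all $x$ with prescribed signs below $u$. The term indexed by $w$ only involves the marginal on the at most $K$ nodes below $u$ and $w$, which is nonnegative. The triangle inequality therefore gives
$$D_l\le\sum_w\sum_x\nu(x)\sum_u\|T_{uw}d^{l-1}_w(x)\|\le D_{l-1}.$$

Finally, $d^L_\emptyset$ does not depend on $x$. Using (8), (9) and $M=2|E(\Gamma)|$, we conclude that
$$\|X_\emptyset(G)-X_\emptyset(H)\|\le D_L\le D_0=M(1-\psi(1))\le8k^2M/g .\qquad∎$$
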